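# A Five-Fourths Law for Low-Rank Covariances in Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many reverse steps a diffusion model can save by adding a learned low-rank matrix to the DDPM covariance. Accuracy is measured by the likelihood gap, the KL divergence between the true and the modelled reverse paths, and networks and schedules are taken to be optimal. Suppose that the data are compactly supported, that the terminal signal-to-noise ratio is polynomial in $N$, and that a correction of rank $r=N^{o(1)}$ attains a gap $\varepsilon\in[1/N,1]$ in $N$ steps. We prove that DDPM then attains the same gap in $N^{5/4+o(1)}\varepsilon^{-1/4}$ steps, in any dimension. An explicit distribution of exponentially large dimension attains both exponents, already at rank one. The upper bound rests on a structural fact: averaged over the diffusion, the largest eigenvalue of the denoising covariance cannot stand far above the Frobenius norm of the rest of the spectrum. When the diagonal is learned as well, we show that the worst-case exponent of $N$, at fixed rank and accuracy, lies between $5/4$ and $4/3$.

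## 1. Introduction

A diffusion model replaces each reverse transition of a noising process by a Gaussian. DDPM (Ho et al., 2020) learns the mean of this Gaussian and fixes its covariance. Likelihood Matching (Qian et al., 2025) learns both by maximizing a Gaussian quasi-likelihood along the path. The optimal covariance is an affine function of the Hessian of the noisy log-density, which is too large to store. Qian et al. therefore use a diagonal matrix plus a matrix of rank $r$, and they recommend ranks between 10 and 30 on empirical grounds.

Their theory counts the rank restriction as part of the Hessian estimation error, so it does not say what a small rank achieves. The two obvious examples do not settle this. On data that lie on a line, rank one is as good as the full covariance, but DDPM is already fast. On data with many comparable directions, a few of them make little difference. A large gain requires a few eigenvalues that dominate the spectrum and whose eigenvectors keep changing along the path. This paper asks whether that can happen, and how much it can be worth.

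The contributions are as follows. All of them concern the likelihood gap for compactly supported data and allow arbitrary deterministic schedules.

- **A universal limit.** If a rank-$r$ correction to DDPM attains a gap $\varepsilon\in[1/N,1]$ in $N$ steps, then DDPM with the exact denoiser attains it in $N^{5/4+o(1)}\varepsilon^{-1/4}$ steps. This holds for $r=N^{o(1)}$ and a polynomial signal-to-noise ratio (Theorem 5.2).
- **A matching polynomial speed-up.** There are data on which rank $r\le N$ needs $N$ steps, while every diagonal Gaussian model needs at least a constant times $N^{5/4}(r/(\varepsilon\log N))^{1/4}$. The example has a polynomial signal-to-noise ratio and exponential dimension (Theorem 5.3).
- **No isolated spikes.** The time integral of the expected largest eigenvalue is bounded by one plus that of the expected Frobenius norm beyond rank $r$. For fixed $r$, the loss is subpolynomial in the signal-to-noise ratio and free of the dimension (Theorem 5.4).
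- **Learned diagonals.** For the diagonal-plus-low-rank class of Qian et al., $N^{4/3}(r/\varepsilon)^{1/3}+r/\varepsilon$ diagonal steps attain a gap $O(\varepsilon)$, up to logarithmic factors in the step count (Theorem 5.5). For this class we do not close the interval between $5/4$ and $4/3$.

All proofs are in Appendix A.

## 2. Related Works

**Learning the Reverse Covariance.** Diagonal covariances were learned by Nichol and Dhariwal (2021), Bao et al. (2022) and Ou et al. (2025). The diagonal-plus-low-rank form goes back to Meng et al. (2021), and Xia et al. (2026) study another structured form. The closest theoretical work is Akhtar et al. (2026). They prove that the full covariance improves the path KL divergence from order $1/N$ to order $1/N^2$ for bounded data. Neither their bound nor that of Qian et al. (2025) relates the rank to the number of steps, and we know of no earlier result that does.

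**Step Complexity with a Fixed Covariance.** Benton et al. (2024) bound the DDPM error nearly linearly in the dimension. Reeves and Pfister (2025), Aghapour and Bayraktar (2026) and Wainwright (2026) bound it through the denoising error curve, and Wainwright optimizes the schedule for each distribution. Our results compare two covariance classes on the same distribution, each with its best schedule. Samplers with non-Gaussian steps, such as that of Chen et al. (2026), are outside this comparison.

**Sources of the Techniques.** We use stochastic localization (Eldan, 2013; Montanari, 2023) and the I-MMSE identity (Guo et al., 2005). Proposition 4.1(b) adapts the calculation behind probabilistic PCA (Tipping and Bishop, 1999). Proposition 4.2 starts from the positivity of the Witten Laplacian on one-forms (see Helffer and Sjöstrand, 1994). Lemma A.1 uses the inequality of Ehrhard (1983) to bound a lower tail, as Paouris and Valettas (2018) do. Our example is a variant of the random energy model (Derrida, 1981) and of all-or-nothing estimation problems (Niles-Weed and Zadik, 2020).

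## 3. Background and Motivations

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The letters $c$ and $C$ denote positive universal constants that may change between lines, and $a\lesssim b$ means $a\le Cb$. Put $f(x)=x-\log(1+x)$. For $x\ge0$, this is comparable to $\min(x,x^2)$.

### 3.2 Preliminaries and Motivations

We index the diffusion by its signal-to-noise ratio $t$. Let $X\sim q_0$ in $\mathbb R^d$ be compactly supported, let $B$ be an independent Brownian motion, and set
$$Y_t=tX+B_t .$$
Then $Y_t/t$ is the data with noise variance $\sigma^2=1/t$. Up to deterministic rescaling and a time change, $Y$ is the usual reverse diffusion.

Let $\mathcal F_t$ be its filtration and $\mathbb E_t$ the conditional expectation. Define
$$m_t=\mathbb E_tX,\qquad A_t=\operatorname{Cov}(X\mid\mathcal F_t),\qquad K_{t,j}=\mathbb E_t\big[(X-m_t)_j(X-m_t)(X-m_t)^{\top}\big].$$
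The process $W_t=Y_t-\int_0^tm_s\,ds$ is an $\mathcal F_t$-Brownian motion, and
$$dm_t=A_t\,dW_t,\qquad dA_t=\sum_jK_{t,j}\,dW_t^j-A_t^2\,dt. \tag{1}$$
Let $\lambda_1(t)\ge\lambda_2(t)\ge\cdots$ be the eigenvalues of $A_t$, padded with zeros.

A schedule $\mathbf t$ with $N$ steps is a sequence $0=t_0<\dots<t_N=T$. On a step from $t$ to $t+s$, a Gaussian model uses
$$Y_{t+s}-Y_t\sim\mathcal N\big(s\mu,\ sI+s^2\Sigma\big), \tag{2}$$
where $\mu$ and $\Sigma$ are functions of $Y_t$. We require $\Sigma$ to lie in one of the classes
$$\mathcal S_r=\{VV^\top:V\in\mathbb R^{d\times r}\},\qquad \mathcal D_r=\{D+VV^\top:\ D\succeq0\text{ diagonal},\ V\in\mathbb R^{d\times r}\}.$$
The class $\mathcal S_0=\{0\}$ is DDPM with its posterior variance. A Hessian model $H$ gives $\Sigma=\sigma^2(I+\sigma^2H)$. Hence $\mathcal D_r$ consists of the Hessians $U+VV^\top$ with diagonal $U\succeq-\sigma^{-2}I$, which include those implemented by Qian et al.

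The *likelihood gap* $\mathcal G(\mathcal C,\mathbf t)$ is the infimum, over models with $\Sigma\in\mathcal C$, of $\mathrm{KL}(\text{true path}\,\|\,\text{model path})$ on the schedule $\mathbf t$. It is the amount by which the best population Likelihood Matching loss exceeds the loss of the true transitions. It also bounds the KL error of the output at time $T$. Let $N(\mathcal C,\varepsilon)$ be the least number of steps of a schedule with gap at most $\varepsilon$.

Write $\mathrm{kl}(S,S')=\mathrm{KL}(\mathcal N(0,S)\,\|\,\mathcal N(0,S'))$.

**Proposition 3.1.** *The step from $t$ to $t+s$ contributes*
$$\Delta(t,s)+\mathbb E\inf_{\Sigma\in\mathcal C}\mathrm{kl}(I+sA_t,\,I+s\Sigma) \tag{3}$$
*to $\mathcal G(\mathcal C,\mathbf t)$, where*
$$\Delta(t,s)=\frac14\int_t^{t+s}\Gamma(v,t+s-v)\,dv,\qquad \Gamma(v,h)=h^2\sum_j\mathbb E\big\|(I+hA_v)^{-1/2}K_{v,j}(I+hA_v)^{-1/2}\big\|_F^2 . \tag{4}$$
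*Moreover, if $t_+$ is the first schedule point after $t$, then*
$$\mathcal G(\mathcal S_0,\mathbf t)=\frac12\int_0^T(t_+-t)\,\mathbb E\|A_t\|_F^2\,dt. \tag{5}$$

The first term in (3) measures how non-Gaussian the transition is. The second measures what the covariance class omits. We will show that large eigenvalues force both terms to be large when $\mathcal C=\mathcal S_r$.

## 4. Methodology

### 4.1 Removing the Low-Rank Part

**Proposition 4.1.**

*(a) For $\mathcal C=\mathcal S_r$ or $\mathcal D_r$ with $r\ge0$, adding points to a schedule does not increase $\mathcal G(\mathcal C,\cdot)$.*

*(b) For every $D\succeq0$ and $V\in\mathbb R^{d\times r}$,*
$$\mathrm{kl}(I+sA_t,I+sD)\le \mathrm{kl}(I+sA_t,I+sD+sVV^\top)+\frac12\sum_{i\le r}f(s\lambda_i(t)).$$

*(c) For $\mathcal C=\mathcal S_r$, the infimum in (3) equals $\frac12\sum_{i>r}f(s\lambda_i(t))$.*

Thus the value of the low-rank part is bounded by a function of the top $r$ eigenvalues. Gaussian data have $\lambda_1(t)\le1/t$. The next result shows that larger eigenvalues come with non-Gaussian transitions.

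**Proposition 4.2.** *Let $w(t)$ be the distance from $t$ to the nearest point of $\mathbf t$. For every covariance class $\mathcal C$,*
$$\int_0^T\mathbb E\sum_{i:\ \lambda_i(t)\ge2/t}\lambda_i(t)\min\{1,w(t)\lambda_i(t)\}^2\,dt\le512\,\mathcal G(\mathcal C,\mathbf t). \tag{6}$$

### 4.2 Trading Rank for Steps

We compensate for the removed part by refining the schedule. Given a schedule with $N$ steps and $\varepsilon\in(0,1]$, put
$$L=\log(NT/\varepsilon),\qquad \zeta=\varepsilon/N,\qquad \Omega=\{t\in[0,T]:w(t)\ge\zeta\},$$
$$\mathcal M=\int_\Omega\mathbb E\sum_{i\le r}w\lambda_i^2\,\mathbf 1\{2/t\le\lambda_i\le1/w\}\,dt .$$

**Proposition 4.3.** *Let $\mathbb E\|X\|^4\le1$, $T\ge16$ and $r\ge1$, and let $\mathcal C$ stand for $\mathcal S$ or $\mathcal D$. If $\mathcal G(\mathcal C_r,\mathbf t)\le\varepsilon$, then*
$$N(\mathcal C_0,C\varepsilon)\lesssim NL\,(1+\mathcal M/\varepsilon)+rL^2/\varepsilon .$$

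Both upper bounds on the number of steps below follow from estimates of $\mathcal M$.

## 5. Theoretical Analysis

**Assumption 5.1 (Normalization).** The distribution $q_0$ has compact support, $\mathbb E\|X\|^4\le1$, and $T\ge16$.

Rescaling $X$ by $a$ and time by $a^{-2}$ preserves all gaps, so the moment condition only fixes the unit of $T$. No bound depends on the radius of the support.

**Theorem 5.2 (Five-Fourths Law).** *Under Assumption 5.1, let $1\le r\le N$ and $1/N\le\varepsilon\le1$. If some schedule with $N$ steps has $\mathcal G(\mathcal S_r,\mathbf t)\le\varepsilon$, then*
$$N(\mathcal S_0,\varepsilon)\le \exp\!\Big(C\sqrt{L\log(rL)}\Big)\,N^{5/4}\varepsilon^{-1/4},\qquad L=\log(NT/\varepsilon).$$

The first factor is $N^{o(1)}$ when $T\le N^{O(1)}$ and $r=N^{o(1)}$. Any trained model in $\mathcal S_r$ with path KL divergence at most $\varepsilon$ verifies the hypothesis. The conclusion concerns DDPM with the exact denoiser.

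**Theorem 5.3 (Sharpness).** *Let $N$ exceed a universal constant, $1\le r\le N$ and $1/N\le\varepsilon\le1$. Put*
$$N_*=N^{5/4}\Big(\frac{r}{\varepsilon\log N}\Big)^{1/4}.$$
*There are $q_0$ and $T$ satisfying Assumption 5.1, with $T\le N^3$ and $d\le e^{2N}$, such that:*

1. *the uniform schedule with $N$ steps has $\mathcal G(\mathcal S_r,\mathbf t)\le\varepsilon$;*
2. *every schedule $\mathbf t'$ with $N'$ steps has $\mathcal G(\mathcal D_0,\mathbf t')\ge c\,\varepsilon N_*/(N'+N)$.*

*In particular, $N(\mathcal S_0,\varepsilon)\ge N(\mathcal D_0,\varepsilon)\ge cN_*$.*

The example explains the exponent. It has about $M$ active features, and each is resolved abruptly, during a fraction $1/\Lambda$ of the time range. A feature that is being resolved produces one large eigenvalue. On $N'$ steps, DDPM has a gap of order at least $M\Lambda/N'$.

A low-rank model captures these eigenvalues and pays about $M\Lambda^2/N^2$ for non-Gaussianity. However, each true feature comes with many false alarms, whose eigenvalues decay like $1/i$. They add about $M^2/(rN)$ to the gap. Setting both costs equal to $\varepsilon$ gives $M\Lambda/\varepsilon\asymp N^{5/4}(r/\varepsilon)^{1/4}$.

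The main step towards Theorem 5.2 is to show that no distribution avoids such a tail of eigenvalues. Define
$$R_t=\Big(\sum_{i>r}\lambda_i(t)^2\Big)^{1/2},\qquad \mathcal R=\int_0^T\mathbb ER_t\,dt .$$

**Theorem 5.4 (No Isolated Spikes).** *Under Assumption 5.1, for every $r\ge1$,*
$$\int_0^T\mathbb E\lambda_1(t)\,dt\le\exp\!\Big(C\sqrt{\log T\,\log(r\log T)}\Big)\,(1+\mathcal R).$$

For comparison, the left side is trivially at most $T$. A learned diagonal may absorb the tail measured by $R_t$, so Theorem 5.4 does not yield a bound for $\mathcal D_r$. Proposition 4.2 alone gives the following.

**Theorem 5.5 (Learned Diagonal).** *Under Assumption 5.1, let $r\ge1$ and $0<\varepsilon\le1$. If some schedule with $N$ steps has $\mathcal G(\mathcal D_r,\mathbf t)\le\varepsilon$, then*
$$N(\mathcal D_0,C\varepsilon)\lesssim (NL)^{4/3}(r/\varepsilon)^{1/3}+rL^2/\varepsilon .$$

## 6. Conclusion

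A covariance correction of fixed rank can reduce the number of DDPM steps by a polynomial factor. For the likelihood gap, at fixed accuracy and polynomial signal-to-noise ratio, the largest possible reduction is from $N^{5/4+o(1)}$ to $N$. It is limited by two effects that accompany large eigenvalues: non-Gaussian transitions and a tail of smaller eigenvalues.

We have not determined the exponent for a learned diagonal, or the exact dependence on a rank that grows polynomially. We also do not claim the lower bound for the output distribution alone, or in polynomial dimension.

## A. Technical Results and Proofs

Compact support makes all posterior moments bounded, so the stochastic integrals below are martingales.

### A.1 Proof of Proposition 3.1

Given $\mathcal F_t$, the law of $Y_{t+s}-Y_t$ depends only on $Y_t$. It has mean $sm_t$ and covariance $s(I+sA_t)$. Let $\Delta(t,s)$ be its expected KL divergence from the Gaussian with these moments. A Gaussian log-density is quadratic, so the divergence from (2) exceeds this by the divergence between the two Gaussians. The best mean is $\mu=m_t$, which gives (3). The same lower bound applies if $\mu$ and $\Sigma$ depend on the whole past.

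Subtracting entropies and using the I-MMSE identity,
$$\Delta(t,s)=\tfrac12\mathbb E\log\det(I+sA_t)-\tfrac12\int_t^{t+s}\mathbb E\operatorname{tr}A_v\,dv. \tag{7}$$
Put $h=t+s-v$ and $J=I+hA_v$. By (1) and Itô's formula, $\log\det J$ has drift
$$-\operatorname{tr}J^{-1}(A_v+hA_v^2)-\frac{h^2}2\sum_j\operatorname{tr}(J^{-1}K_{v,j})^2=-\operatorname{tr}A_v-\frac{h^2}2\sum_j\|J^{-1/2}K_{v,j}J^{-1/2}\|_F^2 .$$
Since $J=I$ at $v=t+s$, integration gives (4).

For $\Sigma=0$, equations (3) and (7) give $\frac12\int_t^{t+s}\mathbb E(\operatorname{tr}A_t-\operatorname{tr}A_v)\,dv$. By (1), the derivative of $\mathbb E\operatorname{tr}A_v$ is $-\mathbb E\|A_v\|_F^2$. This proves (5), and also
$$\int_0^T\mathbb E\|A_t\|_F^2\,dt\le\mathbb E\|X\|^2. \tag{8}$$
∎

### A.2 Proof of Proposition 4.1

(a) Kernel (2) is the law that the increment would have if $X\sim\mathcal N(\mu,\Sigma)$. Under this law and under the true one, an intermediate value $Y_{t+u}$ given both endpoints follows the same Brownian bridge. Including it therefore leaves the KL divergence unchanged.

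The two resulting model kernels have the form (2), with matrices $\Sigma$ and
$$\Sigma(I+u\Sigma)^{-1}=u^{-1}\{I-(I+u\Sigma)^{-1}\}.$$
The second matrix lies in the same class as $\Sigma$, because $(I+uD)^{-1}-(I+uD+uVV^\top)^{-1}$ is positive semidefinite of rank at most $r$. The claim follows since dependence on the past does not lower (3).

(b) Conjugate all matrices by $(I+sD)^{-1/2}$. Then $I+sA_t$ becomes a matrix $S$ whose $i$-th eigenvalue is at most $1+s\lambda_i$. The two model matrices become $I$ and $I+\sum_{i\le r}(g_i-1)u_iu_i^\top$, with $g_i\ge1$ and orthonormal $u_i$. With $a_i=u_i^\top Su_i$, the two divergences differ by
$$\frac12\sum_{i\le r}\{(1-1/g_i)a_i-\log g_i\}\le\frac12\sum_{i\le r}f\big((a_i-1)_+\big).$$
The numbers $a_i$ are weakly majorized by the top $r$ eigenvalues of $S$, and $a\mapsto f((a-1)_+)$ is convex and nondecreasing. This proves (b).

(c) We have $\mathrm{kl}(I+sA_t,I)=\frac12\sum_if(s\lambda_i)$, so (b) with $D=0$ gives the lower bound. The rank-$r$ spectral truncation of $A_t$ attains it. ∎

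### A.3 Proof of Proposition 4.2

Fix $t>0$, let $p$ be the density of $Y_t$, and regard $A_t$ and $K_{t,j}$ as functions of $y=Y_t$. Then $\nabla^2\log p=A_t-I/t$ and $\partial_jA_t=K_{t,j}$. For a smooth compactly supported vector field $v$, two integrations by parts give
$$0\le\mathbb E(\operatorname{div}v+v\cdot\nabla\log p)^2=\mathbb E\operatorname{tr}\big[(\nabla v)^2\big]-\mathbb E\,v^\top(A_t-I/t)v .$$
Hence
$$\mathbb E\,v^\top(A_t-I/t)v\le\mathbb E\|\nabla v\|_F^2. \tag{9}$$
By cutoff and mollification, (9) holds for all bounded Lipschitz $v$.

Write $w=w(t)$, and note that $w\le t$. Put
$$\psi(x)=\frac{wx}{1+wx},\qquad \phi(x)=\big(\psi(x)-\psi(1/t)\big)_+.$$
We have $\partial_j\psi(A_t)=w(I+wA_t)^{-1}K_{t,j}(I+wA_t)^{-1}$. The positive part of a symmetric matrix is a 1-Lipschitz map in Frobenius norm. Summing (9) over the columns of $\phi(A_t)$ therefore yields
$$\mathbb E\sum_i\phi(\lambda_i)^2(\lambda_i-1/t)\le\Gamma(t,w).$$
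Every summand is nonnegative. For $\lambda\ge2/t$,
$$\phi(\lambda)=\frac{w(\lambda-1/t)}{(1+w\lambda)(1+w/t)}\ge\frac18\min(1,w\lambda).$$
So the integrand in (6) is at most $128\,\Gamma(t,w)$.

In an eigenbasis of $A_t$, the squared entries of $K_{t,j}$ enter $\Gamma(t,h)$ with weights $h^2/\{(1+h\lambda_i)(1+h\lambda_{i'})\}$. These increase with $h$, so $\Gamma(t,w)\le\Gamma(t,t_+-t)$. Integrating and applying (3) and (4) proves (6). ∎

### A.4 Proof of Proposition 4.3

**A random refinement.** For $n,n'\ge1$, define the 1-Lipschitz function
$$\omega(t)=\min\Big\{\frac{\max(w(t),\zeta)}n,\ \frac{\max(t,\zeta)}{n'}\Big\}.$$
Let $\theta$ be uniform on $[0,1)$. Add to $\mathbf t$ all points $t\in[0,T]$ with $\int_0^tdv/\omega(v)\in\theta+\mathbb Z$. This refinement has three properties.

1. It has $O(nNL+n'L)$ steps, because $\int_0^Tdt/\max(w,\zeta)\lesssim NL$.
2. For $g\ge0$, the sum of $g$ over the new points has mean $\int_0^T g/\omega\,dt$.
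3. A step starting at $t$ has length at most $2\omega(t)$. If $t\in\Omega$, it has length at least $\omega(t)/2$.

Property 3 follows from $|\omega(t+v)-\omega(t)|\le v$. For the lower bound we also use that the next original point is at distance at least $w(t)\ge\omega(t)$.

**The cost of removing the rank.** By Proposition 4.1(a) and (b), the gap of $\mathcal C_0$ on the refinement is at most $\varepsilon$ plus the sum of $\frac12\mathbb E\sum_{i\le r}f(s\lambda_i(t))$ over its steps $[t,t+s]$.

Steps starting outside $\Omega$ have length at most $2\zeta$ and total length $O(N\zeta)$. Since $\mathbb E\|A_t\|_F^2\le\mathbb E\|X\|^4\le1$, they contribute $O(N\zeta^2)=O(\varepsilon)$. By properties 2 and 3, the other steps contribute on average at most
$$C\int_\Omega\mathbb E\sum_{i\le r}\min(\lambda_i,\omega\lambda_i^2)\,dt .$$
We split this integral into three parts.

- Eigenvalues below $2/t$ contribute at most $\int_\zeta^T4r/(n't)\,dt=4rL/n'$.
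- Eigenvalues with $\lambda_i\ge2/t$ and $\lambda_i>1/w$ contribute at most $512\varepsilon$, by (6).
- The remaining eigenvalues contribute at most $\mathcal M/n$.

Take $n=1+\mathcal M/\varepsilon$ and $n'=rL/\varepsilon$, and fix a value of $\theta$ for which the cost is at most its mean. ∎

### A.5 Proof of Theorem 5.2

We use Theorem 5.4, which is proved independently in Section A.7.

Apply the random refinement with $n=n'=1$, so that $\omega=w$ on $\Omega$. Put $\varphi_t=\sum_{i>r}\min\{w\lambda_i,(w\lambda_i)^2\}$. Proposition 4.1(a) and (c), together with properties 2 and 3, give
$$\int_\Omega\frac{\mathbb E\varphi_t}{w(t)}\,dt\lesssim\varepsilon .$$
Separating the eigenvalues below and above $1/w$ shows that $wR_t\le\sqrt{\varphi_t}+\varphi_t$. The complement of $\Omega$ has measure at most $2\varepsilon$, and $\mathbb ER_t\le1$. By the Cauchy–Schwarz inequality,
$$\mathcal R\lesssim\Big(\varepsilon\int_\Omega\frac{dt}w\Big)^{1/2}+\varepsilon\lesssim\sqrt{NL\varepsilon}.$$

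Let $\Xi$ denote the exponential factor in Theorem 5.4. Since $N\varepsilon\ge1$, that theorem gives $\int_0^T\mathbb E\lambda_1\,dt\lesssim\Xi\sqrt{NL\varepsilon}$. Writing $w\lambda^2=(w^2\lambda^3)^{1/2}\lambda^{1/2}$ and using (6),
$$\mathcal M\le(512\varepsilon)^{1/2}\Big(r\int_0^T\mathbb E\lambda_1\,dt\Big)^{1/2}\lesssim\varepsilon\sqrt{r\Xi}\,(NL/\varepsilon)^{1/4}.$$
Proposition 4.3 now provides a schedule with DDPM gap at most $C_1\varepsilon$, for a universal $C_1\ge1$. Its number of steps is
$$O\Big(\sqrt{r\Xi}\,(NL)^{5/4}\varepsilon^{-1/4}+rL^2/\varepsilon\Big).$$

It remains to remove $C_1$. In each step $[a,a']$, insert the points $a'-(a'-a)(1-1/(2C_1))^j$ for $j\geq1$, until they are within $\varepsilon$ of $a'$. This multiplies the number of steps by $O(L)$. It replaces $t_+-t$ by at most $(t_+-t)/(2C_1)+\varepsilon$. By (5) and (8), the new gap is at most $\varepsilon$.

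Finally, $1/\varepsilon\le N$, and $r\le N$ implies $\log r\le\sqrt{L\log(rL)}$. All factors other than $N^{5/4}\varepsilon^{-1/4}$ are therefore absorbed by $\exp(C\sqrt{L\log(rL)})$. ∎

### A.6 Proof of Theorem 5.3

Let $c_0$ be a small universal constant, and set
$$M=c_0\sqrt{r\varepsilon N/\log N},\qquad \Lambda=\big\lfloor c_0N\sqrt{\varepsilon/M}\big\rfloor,\qquad \rho=M/\Lambda .$$
For large $N$ we have $cN^{1/4}\le\Lambda\le N-1$, $M\le N$ and $\rho\ge N^{-2}$.

For each $a=1,\dots,\Lambda$, take $\lfloor\rho(1+e^a)\rfloor$ Bernoulli variables with success probability $1/(1+e^a)$. Let all of them be independent, list them as $\xi_j$, and put
$$X=\sum_j\xi_jv_j,\qquad v_j=(e_{2j-1}+e_{2j})/\sqrt2 .$$
The dimension is at most $2M(1+e^\Lambda)\le e^{2N}$. We work on the time interval $[0,\Lambda]$. Since $\mathbb E\|X\|^4\le(M+1)^2$, rescaling gives Assumption 5.1 with $T=(M+1)\Lambda\le N^3$.

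**The spectrum.** The $\xi_j$ are independent given $\mathcal F_t$. A variable of type $a$ has posterior log-odds $z_j=-a+v_j\cdot Y_t-t/2$. The $z_j$ are independent, and
$$A_t=\sum_j\alpha_jv_jv_j^\top,\qquad \alpha_j=e^{z_j}/(1+e^{z_j})^2\le e^{-|z_j|}.$$
Given $\xi_j=1$, the variable $z_j+a$ is distributed as $G_t\sim\mathcal N(t/2,t)$. By Bayes' rule, for an interval $J$,
$$\mathbb P(z_j\in J)=\frac1{1+e^a}\,\mathbb E\big[(1+e^{-(G_t-a)})\mathbf 1\{G_t-a\in J\}\big]. \tag{10}$$
Summing over $j$ shows that the expected number of $z_j$ in $[z,z+1)$ is at most $\rho(1+e^{-z})$. Consequently the count $\nu(x)=\#\{j:\alpha_j>x\}$ satisfies $\mathbb E\nu(x)\lesssim\rho/x$ for $0<x\le1$.

We have $(\nu-r)_+\le\nu(\nu-1)/r$, and independence gives $\mathbb E\nu(\nu-1)\le(\mathbb E\nu)^2$. Therefore
$$\mathbb E\|A_t\|_F^2=\int_0^12x\,\mathbb E\nu(x)\,dx\lesssim\rho,$$
$$\mathbb ER_t^2=\int_0^12x\,\mathbb E(\nu(x)-r)_+\,dx\lesssim\int_0^1\min\Big(\rho,\frac{\rho^2}{rx}\Big)dx\lesssim\frac{\rho^2\log N}r .$$

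**Proof of 1.** The third central moment of a Bernoulli variable is at most its variance in absolute value. Hence $\sum_j\|K_{t,j}\|_F^2\le\|A_t\|_F^2$. With $s=\Lambda/N$, Propositions 3.1 and 4.1(c) give
$$\mathcal G(\mathcal S_r,\mathbf t)\lesssim N\Big(s^3\rho+s^2\frac{\rho^2\log N}r\Big)=\frac{M\Lambda^2}{N^2}+\frac{M^2\log N}{rN}\le2c_0^2\varepsilon .$$
The implied constant does not depend on $c_0$, so a small $c_0$ proves the claim.

**Proof of 2.** Add $\Lambda/2$ and all integers in $[0,\Lambda]$ to $\mathbf t'$. By Proposition 4.1(a) the gap does not increase. There are now at most $N'+N$ steps, each of length at most one.

For large $N$ and $a\ge\Lambda/8$, we have $\lfloor\rho(1+e^a)\rfloor\ge\rho(1+e^a)/2$. Let $t\in[\Lambda/2,\Lambda]$. By (10), the expected number of $z_j$ in $[0,1)$ is at least
$$\frac\rho2\,\mathbb P\big(\lceil\Lambda/8\rceil\le G_t<\Lambda+1\big)\ge\frac\rho4.$$
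Each of them has $\alpha_j\ge1/6$.

For $S=I+sA_t$ with $s\le1$, and any positive diagonal $S'$,
$$\mathrm{kl}(S,S')\ge\frac12\Big(\sum_i\log S_{ii}-\log\det S\Big)=\frac12\sum_j\log\frac{(1+s\alpha_j/2)^2}{1+s\alpha_j}\ge cs^2\sum_j\alpha_j^2 .$$
Each step of length $s$ in $[\Lambda/2,\Lambda]$ therefore costs at least $c\rho s^2$. By the Cauchy–Schwarz inequality, the gap is at least $c\rho\Lambda^2/(N'+N)$. Since $\rho\Lambda^2=M\Lambda\ge c\,\varepsilon N_*$, statement 2 follows. The last assertion of the theorem holds because $N_*/N\to\infty$ uniformly in $r$ and $\varepsilon$. ∎

### A.7 Proof of Theorem 5.4

Since $\mathbb E\lambda_1\le1$, we may assume $r\le T$. Let $\ell=\max(\ell_0,\lceil8\log T\rceil)$, where $\ell_0\ge6$ is the universal integer in Lemma A.1. Put $b=65\ell$.

We count the intervals on which the denoiser moves appreciably. For an interval $J$ and $0<U\le T$, define
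$$\operatorname{osc}(J)=\min_{z\in\mathbb R^d}\int_J\|m_s-z\|^2ds,\qquad n(U)=\frac1U\int_0^{T-U}\mathbb E\min\{1,\operatorname{osc}[t,t+U]\}\,dt .$$

Three elementary facts will be used. First, if $z$ is the average of $m$ over $[t-U,t]$, then $z$ is $\mathcal F_t$-measurable and
$$\int_t^{t+U}\|m_s-z\|^2ds\le2\operatorname{osc}[t-U,t+U]. \tag{11}$$
Second, the two representations of $Y$ give, for every $z$ and $u>0$,
$$u(X-z)=\int_t^{t+u}(m_s-z)\,ds+(W_{t+u}-W_t)-(B_{t+u}-B_t). \tag{12}$$
Each of the last two increments is $\mathcal N(0,uI)$ given $\mathcal F_t$. Third, orthogonality of increments shows that a square-integrable martingale $(Z_s)_{s\ge a}$ satisfies
$$\frac1U\int_a^\infty\!\int_t^{t+U}\mathbb E\|Z_s-Z_t\|^2ds\,dt\le U\sup_s\mathbb E\|Z_s-Z_a\|^2. \tag{13}$$
In particular, $n(U)\le U$.

We also need two lemmas, proved in Section A.9.

**Lemma A.1.** *Let $\rho$ be a compactly supported probability measure on $\mathbb R^d$, let $G\sim\mathcal N(0,I)$, and let $\ell\ge\ell_0$. Define*
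$$Z(y)=\int e^{x\cdot y-\|x\|^2/2}\rho(dx),\qquad S=\{x:\mathbb P(Z(x+G)\le e^\ell)\ge e^{-\ell}\}.$$
*Then $\rho\{x'\in S:x\cdot x'\ge64\ell\}\le e^{-\ell}$ for every $x\in S$.*

**Lemma A.2.** *Fix $t\ge0$ and $u>0$. Let $z$ be $\mathcal F_t$-measurable, and let $\mathcal A$ be an event on which $\int_t^{t+bu}\|m_s-z\|^2ds\le2$. Let $\xi$ be an affine function of $X$ with $\mathcal F_t$-measurable coefficients. Then*
$$\mathbb E_t\big\|\mathbb E_{t+u}[\xi\xi^\top\mathbf 1_{\mathcal A}]\big\|_F\le2\|\mathbb E_t\xi\xi^\top\|_F+3e^{-\ell/4}(\mathbb E_t\|\xi\|^4)^{1/2}.$$

Lemma A.2 limits the growth of a second-moment matrix, once we discard the outcomes in which the denoiser is about to move.

#### Step 1: Controlling the largest eigenvalue by the counts

We show that
$$\int_0^T\mathbb E\lambda_1(t)\,dt\lesssim\ell^2\Big(1+\sup_{U\le T}n(U)\Big). \tag{14}$$
Let $e$ be a top unit eigenvector of $A_t$. Let $X'$ be a conditionally independent copy of $X$ given $\mathcal F_t$, and put $\Theta=(e\cdot(X-X'))^2$. Then $\mathbb E\Theta=2\mathbb E\lambda_1(t)$ and $\mathbb E\Theta^2\le16$.

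Let $d_t=\min(t,T-t)$. For $U\le d_t$, equations (11) and (12) and the Gaussian tail bound give
$$\mathbb P\big(|e\cdot(X-z)|>5\sqrt{\ell/U}\big)\le\mathbb P(\operatorname{osc}[t-U,t+U]>1)+4e^{-\ell}.$$
The same bound holds for $X'$, so
$$\mathbb P(\Theta>100\ell/U)\le2\,\mathbb P(\operatorname{osc}[t-U,t+U]>1)+8e^{-\ell}.$$

Now integrate $\mathbb P(\Theta>x)$ over $x>0$ and $t\in[0,T]$. The range $x\le100\ell/\max(d_t,1/T)$ contributes $O(\ell^2)$. The range $x>100\ell T$ contributes $O(1)$, by Markov's inequality for $\Theta^2$. In the remaining range, substitute $x=100\ell/U$ to obtain at most
$$\int_{1/T}^{T/2}\frac{100\ell}{U^2}\big\{4Un(2U)+8Te^{-\ell}\big\}\,dU .$$
This proves (14).

#### Step 2: Dividing time into epochs

Our next goal is to prove, for $1\le v\le U\le T$,
$$n(U)\lesssim r\ell^2\Big(1+n(v)+\frac Uv\mathcal R\Big). \tag{15}$$

Let $u=v/(2b)$ and $s_k=(k+\theta)u$, with $\theta\in[0,1)$. Only indices $k\ge0$ with $s_k\le T$ are used. In Steps 2–4 we abbreviate $\mathcal F_{s_k}$ and $\mathbb E_{s_k}$ to $\mathcal F^k$ and $\mathbb E^k$.

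Put $\eta_k=\min\{1,\operatorname{osc}[s_k-bu,s_k+bu]\}$ when this interval lies in $[0,T]$, and $\eta_k=1$ otherwise. Call $k$ *calm* if $\eta_k<1$. This event is determined by time $s_k+bu$. Let $z_k$ be the average of $m$ over $[s_k-bu,s_k]$, or zero if $s_k<bu$. By (11), a calm $k$ satisfies
$$\int_{s_k}^{s_k+bu}\|m_s-z_k\|^2ds\le2\eta_k . \tag{16}$$

Set $\gamma_k=R_{s_k}+e^{-\ell/4}(\mathbb E^k\|X\|^4)^{1/2}$. On average over $\theta$,
$$\sum_k\mathbb E\eta_k\le2b(1+n(v)),\qquad \sum_k\mathbb E\gamma_k\le\frac{\mathcal R+Te^{-\ell/4}}u . \tag{17}$$

The first epoch starts at index $0$. If an epoch starts at $\sigma$, let $\tau$ be the first index $k\ge\sigma$ that is not calm. It exists because the last index is never calm. The next epoch starts at $\tau+b$, if that index is in range.

The starting indices are stopping times for $(\mathcal F^k)$. The number of epochs is at most $\sum_k\eta_k$.

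#### Step 3: Controlling the denoiser within an epoch

Condition on $\sigma$ and $\mathcal F^\sigma$. Let $P$ be the orthogonal projection whose kernel is spanned by the top $r$ eigenvectors of $A_{s_\sigma}$. It stays fixed during the epoch.

For $k\ge\sigma$, define
$$\mathcal A_k=\{\tau>k\},\qquad \mathcal H^k=\text{the }\sigma\text{-field generated by }\mathcal F^k,\mathcal A_\sigma,\dots,\mathcal A_k,$$
$$\hat m_k=\mathbb E[X\mid\mathcal H^k],\qquad \hat A_k=\operatorname{Cov}(PX\mid\mathcal H^k),\qquad \delta_k=P(\hat m_{k+1}-\hat m_k).$$
Then $\hat m_k$ is a martingale and $\tau$ is a stopping time for $(\mathcal H^k)$. The events $\mathcal A_k$ are nested. So on $\mathcal A_k$, the variables $\hat m_k$ and $\hat A_k$ agree with $\mathcal F^k$-measurable ones. In particular,
$$\hat m_k=\bar m_k:=\mathbb E^k[X\mathbf 1_{\mathcal A_k}]/\pi_k\quad\text{on }\mathcal A_k,\qquad \text{where }\pi_k=\mathbb P(\mathcal A_k\mid\mathcal F^k).$$
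Put $\bar m_k=0$ where $\pi_k=0$. Note that $\pi_k=0$ outside the $\mathcal F^k$-measurable event $\{k<\tau+b\}$. We claim that
$$\mathbb E^\sigma\sum_{\sigma\le k<\tau}\|\delta_k\|^2\lesssim\sqrt r\ \mathbb E^\sigma\sum_{\sigma\le k<\tau+b}\gamma_k . \tag{18}$$

Let $\Psi_p(F)$ be the sum of the $p$ largest eigenvalues of $F\succeq0$. For complementary orthogonal projections $\Pi$ and $Q$,
$$\Psi_p(F)\le\operatorname{tr}(\Pi F)+\sqrt p\,\|QFQ\|_F . \tag{19}$$
Indeed, $F=F^{1/2}\Pi F^{1/2}+F^{1/2}QF^{1/2}$ and $\Psi_p$ is subadditive. The second summand has the same nonzero eigenvalues as $QFQ$.

Take $p=r+1$ and consider
$$F=\mathbb E^{k+1}\big[\mathbf 1_{\mathcal A_k}P(X-\bar m_k)(X-\bar m_k)^\top P\big]\succeq\mathbb E^{k+1}[\mathbf 1_{\mathcal A_{k+1}}\hat A_{k+1}]+\mathbb E^{k+1}[\mathbf 1_{\mathcal A_k}\delta_k\delta_k^\top].$$
Given $\mathcal F^{k+1}$, the matrix $\hat A_{k+1}$ is constant on $\mathcal A_{k+1}$, and $\delta_k$ takes at most two values on $\mathcal A_k$. The last matrix in the display thus has rank at most two. Take the trace of $F$ over the span of its range and the top $p$ eigenvectors of the preceding matrix. This gives
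$$\mathbb E^{k+1}\big[\mathbf 1_{\mathcal A_{k+1}}\Psi_p(\hat A_{k+1})+\mathbf 1_{\mathcal A_k}\|\delta_k\|^2\big]\le\Psi_{p+2}(F). \tag{20}$$

Let $\Pi$ project onto the span of $P(m_{s_k}-\bar m_k)$ and the top $r$ eigenvectors of $PA_{s_k}P$, and let $Q=I-\Pi$. The projection $\Pi$ is $\mathcal F^k$-measurable and has rank at most $p$. Hence
$$\mathbb E^k\operatorname{tr}(\Pi F)=\mathbb E^k[\mathbf 1_{\mathcal A_k}\operatorname{tr}(\Pi\hat A_k)]\le\mathbb E^k[\mathbf 1_{\mathcal A_k}\Psi_p(\hat A_k)].$$
Also, $QFQ=\mathbb E^{k+1}[\xi\xi^\top\mathbf 1_{\mathcal A_k}]$ with $\xi=QP(X-m_{s_k})$. The eigenvalues of $PA_{s_k}P$ are at most those of $A_{s_k}$, so $\|\mathbb E^k\xi\xi^\top\|_F\le R_{s_k}$. By (16) and Lemma A.2,
$$\mathbb E^k\|QFQ\|_F\lesssim\gamma_k\mathbf 1\{k<\tau+b\}.$$
Combining these bounds with (19) and (20),
$$\mathbb E^k\big[\mathbf 1_{\mathcal A_{k+1}}\Psi_p(\hat A_{k+1})+\mathbf 1_{\mathcal A_k}\|\delta_k\|^2\big]\le\mathbb E^k[\mathbf 1_{\mathcal A_k}\Psi_p(\hat A_k)]+C\sqrt r\,\gamma_k\mathbf 1\{k<\tau+b\}.$$
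By the law of total variance and the choice of $P$,
$$\mathbb E^\sigma[\mathbf 1_{\mathcal A_\sigma}\Psi_p(\hat A_\sigma)]=\Psi_p\big(\mathbb E^\sigma[\mathbf 1_{\mathcal A_\sigma}\hat A_\sigma]\big)\le\Psi_p(PA_{s_\sigma}P)\le\sqrt p\,R_{s_\sigma}.$$
Summing over $k$ proves (18).

We next compare $\hat m$ with $m$. Multiply (12), with $t=s_k$ and $z=z_k$, by $\mathbf 1_{\mathcal A_k}$ and apply $\mathbb E^k$. The conditional covariance of $\mathbf 1_{\mathcal A_k}$ with an $\mathcal N(0,uI)$ vector has squared norm at most $u\pi_k(1-\pi_k)$. With (16) and the Cauchy–Schwarz inequality, this gives
$$u\pi_k\|\bar m_k-z_k\|^2\le6(\mathbb E^k\eta_k+1-\pi_k).$$
On $\{k<\tau+b\}$ we have $1-\pi_k\le\sum_{k-b<j\le k}\mathbb E^k\eta_j$. Using (16) again,
$$\mathbb E^k\Big[\mathbf 1_{\mathcal A_k}\int_{s_k}^{s_{k+1}}\|m_s-\hat m_k\|^2ds\Big]\lesssim\mathbf 1\{k<\tau+b\}\sum_{k-b<j\le k}\mathbb E^k\eta_j . \tag{21}$$

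#### Step 4: Comparing the two scales

Call a window $[t,t+U]$ *interior* if it lies in $[s_\sigma+U,s_\tau]$ for some epoch. The starting times of the other windows have measure at most $2U+bu\le3U$ per epoch, plus at most $u$ before $s_0$. These windows contribute $O(1+\sum_k\mathbb E\eta_k)$ to $n(U)$.

On an interior window, for $s\in[s_k,s_{k+1})$, write
$$m_s=(I-P)m_s+P\hat m_{\min(k,\tau)}+P(m_s-\hat m_k).$$
The oscillation of $m$ is at most three times the sum of the oscillations of these terms. We bound their contributions to $n(U)$ in turn.

- The first term is a martingale, which we start at $a=s_\sigma+U$. Its remaining variance is at most $\mathbb E^\sigma\operatorname{tr}[(I-P)A_a]$. This is at most $r/U$, by comparison with the estimator $(I-P)(Y_a-Y_{s_\sigma})/U$ of $(I-P)X$. By (13), it contributes at most $r$ per epoch.
- The second term is a piecewise constant martingale for the enlarged filtration. By (13) and (18), all epochs together contribute $O(U\sqrt r\sum_k\mathbb E\gamma_k)$.
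- The third term contributes at most the expected integral of its square over the intervals $[s_\sigma,s_\tau]$. By (21), this is $O(b\sum_k\mathbb E\eta_k)$.

Here we used that the index ranges $\sigma\le k<\tau+b$ of different epochs are disjoint. Altogether,
$$n(U)\lesssim1+(r+b)\sum_k\mathbb E\eta_k+U\sqrt r\sum_k\mathbb E\gamma_k .$$
Average over $\theta$ and apply (17). Since $1/u=2b/v$ and $UTe^{-\ell/4}\le1$, this proves (15).

#### Step 5: Iterating over scales

For $U\le1$ we have $n(U)\le1$. For $1<U\le T$ and an integer $j\ge1$, apply (15) along the scales $1,U^{1/j},U^{2/j},\dots,U$. Consecutive scales have ratio at most $T^{1/j}$, so
$$1+n(U)\le(Cr\ell^2)^j\,(2+T^{1/j}\mathcal R).$$
Choose $j=\big\lceil\sqrt{\log T/\log(r\log T)}\,\big\rceil$. Since $r\le T$, both $(Cr\ell^2)^j$ and $T^{1/j}$ are at most $\exp\big(C\sqrt{\log T\log(r\log T)}\big)$. Together with (14), this proves the theorem. ∎

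### A.8 Proof of Theorem 5.5

Write $w\lambda^2=(w^2\lambda^3)^{2/3}w^{-1/3}$. By Hölder's inequality and (6),
$$\mathcal M\le(512\varepsilon)^{2/3}\Big(r\int_\Omega\frac{dt}w\Big)^{1/3}\lesssim\varepsilon^{2/3}(rNL)^{1/3}.$$
The theorem follows from Proposition 4.3. ∎

### A.9 Proof of auxiliary lemmas

#### Proof of Lemma A.1

Fix $x\in S$ and suppose that $E=\{x'\in S:x\cdot x'\ge64\ell\}$ has $\rho(E)>e^{-\ell}$. Let $Z_E$ be defined like $Z$, with the integral restricted to $E$. By a Gaussian change of measure,
$$\mathbb E\big[Z_E(G)\mathbf 1\{Z(G)\le e^\ell\}\big]=\int_E\mathbb P(Z(x'+G)\le e^\ell)\,\rho(dx')\ge e^{-2\ell}.$$
Since $Z_E\le Z$, the left side is at most $e^{-3\ell}+e^\ell\,\mathbb P(Z_E(G)>e^{-3\ell})$. Hence
$$\mathbb P(Z_E(G)>e^{-3\ell})\ge e^{-4\ell}.$$
Markov's inequality gives $\mathbb P(Z_E(G)>e^{9\ell})\le e^{-9\ell}$.

Let $\Phi$ be the standard normal distribution function. Ehrhard's inequality states that, for convex sets $E_0,E_1$ of positive Gaussian measure and $a\in[0,1]$,
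$$\Phi^{-1}\big(\mathbb P(G\in aE_0+(1-a)E_1)\big)\ge a\,\Phi^{-1}\big(\mathbb P(G\in E_0)\big)+(1-a)\,\Phi^{-1}\big(\mathbb P(G\in E_1)\big).$$
The function $\log Z_E$ is convex, so $\chi(y)=\Phi^{-1}(\mathbb P(\log Z_E(G)\le y))$ is concave.

As $y\to\infty$, $\Phi^{-1}(1-e^{-y})\sim\sqrt{2y}$. For $\ell_0$ large enough, the two bounds above therefore give $\chi(-3\ell)\le3\sqrt\ell$ and $\chi(9\ell)\ge4\sqrt\ell$. By concavity,
$$\chi(-63\ell)\le6\chi(-3\ell)-5\chi(9\ell)\le-2\sqrt\ell .$$
By the definition of $E$, we have $Z(x+G)\ge e^{64\ell}Z_E(G)$. Thus
$$\mathbb P(Z(x+G)\le e^\ell)\le\Phi(-2\sqrt\ell)\le e^{-2\ell},$$
which contradicts $x\in S$. ∎

#### Proof of Lemma A.2

Condition on $\mathcal F_t$ and translate $X$ so that $z=0$. Let $\rho_0$ and $\rho_1$ be the posterior laws of $X$ at times $t$ and $t+u$. Put $h=(b-1)u\ge64\ell u$. Apply Lemma A.1 to the law of $\sqrt h\,X$ under $\rho_1$, and let $S'=S/\sqrt h$.

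We first show that $X\in S'$ on almost all of $\mathcal A$. Write $(Y_{t+bu}-Y_{t+u})/\sqrt h=\sqrt h\,X+G$, where $G$ is standard Gaussian and independent of $X$ and $\mathcal F_{t+u}$. By Itô's formula,
$$\log Z(\sqrt h\,X+G)=\int_{t+u}^{t+bu}m_s\cdot dW_s+\frac12\int_{t+u}^{t+bu}\|m_s\|^2ds .$$
On $\mathcal A$ the stochastic integral has quadratic variation at most $2$. By the exponential martingale inequality, the event $\mathcal A\cap\{Z(\sqrt h\,X+G)>e^\ell\}$ has probability at most $e^{-(\ell-1)^2/4}\le e^{-\ell}$ given $\mathcal F_{t+u}$. By the definition of $S$, the event $\{X\notin S',\ Z(\sqrt h\,X+G)\le e^\ell\}$ also has conditional probability at most $e^{-\ell}$. Therefore
$$\mathbb P(\mathcal A,\ X\notin S'\mid\mathcal F_{t+u})\le2e^{-\ell}.$$

Let $\kappa=(\mathbb E_{t+u}\|\xi\|^4)^{1/2}$ and $g(x,x')=(\xi(x)\cdot\xi(x'))^2$. The Frobenius norm is monotone on positive semidefinite matrices, so
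$$\big\|\mathbb E_{t+u}[\xi\xi^\top\mathbf 1_{\mathcal A}]\big\|_F\le\Big(\iint_{S'\times S'}g\,d\rho_1d\rho_1\Big)^{1/2}+\sqrt2\,e^{-\ell/2}\kappa .$$
By Lemma A.1, the pairs in $S'\times S'$ with $u\,x\cdot x'\ge1$ have mass at most $e^{-\ell}$. By the Cauchy–Schwarz inequality, they contribute at most $e^{-\ell/2}\kappa^2$ to the double integral. Writing $g_0=g\,\mathbf 1\{u\,x\cdot x'<1\}$, we obtain
$$\big\|\mathbb E_{t+u}[\xi\xi^\top\mathbf 1_{\mathcal A}]\big\|_F\le\Big(\iint g_0\,d\rho_1d\rho_1\Big)^{1/2}+3e^{-\ell/4}\kappa .$$

Put $l_x(y)=e^{x\cdot y-u\|x\|^2/2}$. The increment $y=Y_{t+u}-Y_t$ has density $\int l_x(y)\rho_0(dx)$ with respect to $\mathcal N(0,uI)$. The same integral normalizes $\rho_1(dx)\propto l_x(y)\rho_0(dx)$, so the two factors cancel. By Jensen's inequality,
$$\begin{aligned}
\mathbb E_t\Big(\iint g_0\,d\rho_1d\rho_1\Big)^{1/2}
&=\mathbb E_{y\sim\mathcal N(0,uI)}\Big(\iint g_0(x,x')\,l_x(y)l_{x'}(y)\,d\rho_0d\rho_0\Big)^{1/2}\\
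&\le\Big(\iint g_0(x,x')\,e^{u\,x\cdot x'}d\rho_0d\rho_0\Big)^{1/2}\le\sqrt e\,\|\mathbb E_t\xi\xi^\top\|_F .
\end{aligned}$$
Since $\mathbb E_t\kappa\le(\mathbb E_t\|\xi\|^4)^{1/2}$, the lemma follows. ∎
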